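# The Exact Price of Universality in One-Bit Watermarking for Gaussian Covertexts and Gaussian Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comesaña, Merhav and Barni sought a one-bit watermarking scheme that maximizes the false-negative exponent simultaneously for all variances of a white Gaussian host and a white Gaussian attack, with a false-positive exponent $\lambda$ guaranteed for all variances. Their detector could use only the received energy and one correlation. We treat the same question for arbitrary embedders and detectors. No scheme is optimum at two attack powers at which the best exponent is positive. However, among the schemes that withstand every attack power at which a positive exponent is possible, one is uniformly optimum, and we find its exponent. The same holds among the schemes that are optimum, for all host variances, at a given such attack power or in the weak-attack limit. Relative to a designer who knows both variances and gives the same false-positive guarantee, the largest universally attainable fraction of the exponent is exactly $(1+e^{-\lambda})^{-2}$. The smallest worst-case additive loss is exactly $-\frac12\ln(1-e^{-2\lambda})$.

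**Index Terms:** Watermarking, error exponents, universal detection, competitive minimax, dirty-paper coding.

## I. Introduction

Costa [6] showed that interference known to the transmitter does not reduce the capacity of a Gaussian channel. His code has a parameter that must be matched to the noise power. In watermarking the interference is the host, and the noise is added after the scheme has been fixed. It is therefore natural to ask whether some scheme, of Costa's type or not, is as reliable as possible against all noise powers at once. We answer this question for one-bit (also called zero-bit) watermarking. The closest earlier work is the following.

*Merhav and Sabbag [3]; Comesaña, Merhav and Barni [1], [2]:* These papers assume that the detector sees only the received energy and the correlation with the watermark. This leads to a double hypercone as detection region [3]. The goal of maximizing the false-negative exponent uniformly in both variances is stated in [1], whose main theorem proposes an embedder for that region. The journal version [2] asserts its optimality in the high-SNR regime.

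*Furon [4], [5]:* The first paper compares several schemes with an upper bound and shows that the hypercone can be outperformed. The second analyzes the hypercone in the presence of noise, including the range of attack powers with a positive exponent.

*Liu, Moulin and Koetter [8]; Swannack, Erez and Wornell [9]:* These authors show that a noise-dependent choice of Costa's parameter recovers Shannon's sphere-packing exponent [17] at high rates. Tamir and Merhav [11] study the effect of the parameter for random binning, and Liu and Moulin [7] apply quantization to one-bit watermarking. These results concern particular code families, so they do not say whether the dependence on the noise can be avoided.

*Feder and Merhav [12]:* Their competitive minimax approach asks for the largest fraction of the optimum exponent that can be attained without knowing the parameters. Huleihel, Weinberger and Merhav [13] show that this fraction can be smaller than one for erasure decoding of random codes.

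In this paper we keep the model and the goal of [1] and remove the restriction on the detector. Our main result, Theorem 2, is a converse for arbitrary schemes. A scheme that is optimum at one attack power is, at every other attack power, no better than an explicit scheme of Costa's type. This identifies the uniformly optimum schemes within natural classes, and it yields the two exact minimax constants of Theorem 3, which hold over all schemes.

The direct part combines known ideas from [6], [8], [9] with the penalized mutual information rule of Moulin and Wang [10]. The converse borrows from Polyanskiy and Wu [14] the joint use of Talagrand's inequality and the continuity of entropy under couplings. Its central step, Lemma 4, recovers Costa's auxiliary vector from an arbitrary optimum embedder by a contraction argument.

Section II formulates the problem. Section III describes a family of schemes, and Section IV bounds their exponents. Section V proves their optimality and compares them with the hypercone. Section VI derives the price of universality, and Section VII concludes.

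## II. Notation and Problem Formulation

Bold letters denote vectors in $\mathbb R^n$, and $\mathcal N_v$ is the law $\mathcal N(0,vI_n)$. The vector $\mathbf G\sim\mathcal N_1$ is independent of everything else. We write $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, and $W_2$ for the quadratic Wasserstein distance. The notation $\mathbf A\approx\mathbf B$ means $\mathbb E\|\mathbf A-\mathbf B\|^2=o(n)$.

Fix $D>0$ and $\lambda>0$, and put
$$\varepsilon=e^{-2\lambda},\qquad \alpha=1-\varepsilon,\qquad N_*=\frac{\varepsilon D}{\alpha},\qquad J(z)=\frac{z-1-\ln z}{2}.$$

The host $\mathbf X\sim\mathcal N_{\sigma_X^2}$ and the attack $\mathbf Z\sim\mathcal N_N$ are independent, with $\sigma_X^2,N>0$. A *scheme* is a sequence of Borel embedders $f_n:\mathbb R^n\to\mathbb R^n$ and Borel detection regions $\Lambda_n$ such that $\|f_n(\mathbf x)-\mathbf x\|^2\le nD$ for all $\mathbf x$, and
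$$\liminf_{n\to\infty}-\tfrac1n\ln\mathcal N_v(\Lambda_n)\ge\lambda\quad\text{for every }v>0. \tag{1}$$
An unmarked signal has law $\mathcal N_{\sigma_X^2+N}$, so (1) is the universal false-positive guarantee of [1]. As there, the key is fixed, and we absorb it into $f_n$ and $\Lambda_n$. The false-negative probability and its exponent are
$$P_{fn}=\Pr\{f_n(\mathbf X)+\mathbf Z\notin\Lambda_n\},\qquad E_{fn}(\sigma_X^2,N)=\liminf_{n\to\infty}-\tfrac1n\ln P_{fn}.$$

For $a\in[\alpha,1]$, $r\ge0$ and $\mu\in[0,1)$, write $b=\alpha+\varepsilon\mu$ and define
$$L_a(\mu,r,N)=\frac12\ln(1-\mu)+\frac{\mu D}{2Nb}\left[\varepsilon-\frac{r(a-b)^2}{(1-\mu)(bD+a^2r)}\right], \tag{2}$$
with the limiting value at $r=\infty$. Our results are expressed through
$$e_a(r,N)=\max_{0\le\mu<1}L_a(\mu,r,N),\qquad E_a(\sigma_X^2,N)=\min_{r>0}\left\{J(r/\sigma_X^2)+e_a(r,N)\right\}. \tag{3}$$

The function $L_a$ vanishes at $\mu=0$, is non-increasing in $r$, and tends to $-\infty$ as $\mu\to1$, uniformly in $r$. Hence $e_a$ is non-negative, continuous and non-increasing in $r\in[0,\infty]$. The minimum in (3) is attained at some $r\ge\sigma_X^2$, and
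$$E_a(\sigma_X^2,N)\le e_a(\sigma_X^2,N),\qquad \inf_{\sigma_X^2}E_a(\sigma_X^2,N)=e_a(\infty,N). \tag{4}$$

The quantity $E_{sp}(N)=e_a(0,N)$ does not depend on $a$. It is Shannon's sphere-packing exponent at rate $\lambda$ and signal-to-noise ratio $D/N$. The function $L_a(\cdot,0,N)$ is strictly concave, and differentiation shows that $E_{sp}(N)>0$ exactly when $N<N_*$. In that case the maximizer satisfies $Nb^2=\alpha D(1-b)$. Accordingly, define
$$N_a=\alpha D(1-a)/a^2,$$
which decreases from $N_*$ to $0$ as $a$ increases from $\alpha$ to $1$. The subtracted term in (2) vanishes at that maximizer exactly when $N=N_a$. So, for $0<N<N_*$ and $r>0$,
$$e_a(r,N)\le E_{sp}(N),\quad\text{with equality if and only if }N=N_a. \tag{5}$$

## III. Detection and Embedding Rules

For each $a\in[\alpha,1]$ we construct a scheme $\mathcal S_a$ that depends only on $a$, $\lambda$ and $D$.

We use the following covering theorem [16]. For $n\ge4$ and any acute angle, the unit sphere in $\mathbb R^n$ can be covered by caps of that angular radius so that no point is covered more than $400n\ln n$ times. For $j=1,\dots,n^2$, define acute angles by
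$$\sin\varphi_j=e^{-j/n},\qquad \sin\theta_j=e^{-\lambda}\sin\varphi_j,$$
and let $\mathcal C_j$ be the set of centers of such a covering with radius $\varphi_j$.

*Detector.* The region $\Lambda_n$ is the union, over all $j$ and all $\mathbf u\in\mathcal C_j$, of the double cones $\{\mathbf s:|\langle\mathbf s,\mathbf u\rangle|\ge\|\mathbf s\|\cos\theta_j\}$.

The area of a cap of radius $\theta$ is proportional to $\int_0^{\sin\theta}w^{n-2}(1-w^2)^{-1/2}dw$. Rescaling $w$ shows that a cap of radius $\theta_j$ has at most $e^{-(n-1)\lambda}$ times the area of one of radius $\varphi_j$. Therefore
$$\mathcal N_v(\Lambda_n)\le800\,n^3(\ln n)\,e^{-(n-1)\lambda}\quad\text{for every }v,$$
which proves (1).

*Embedder.* Given $\mathbf x$, put
$$r=\|\mathbf x\|^2/n,\qquad p=D+a^2r,\qquad \sin^2\varphi=D/p,\qquad j=\lceil-n\ln\sin\varphi\rceil.$$
If $r=0$ or $j>n^2$, leave $\mathbf x$ unchanged. Otherwise take the first $\mathbf u\in\mathcal C_j$ within angle $\varphi_j\le\varphi$ of $\mathbf x$. Rotate $\mathbf x$ toward $\mathbf u$ by the angle $\chi=\arctan\sqrt{D/r}$, stopping earlier if the direction of $\mathbf u$ is reached. Then rescale to squared norm $n(r+D)$.

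By the law of cosines the distortion is at most $nD$. Since $a\le1$, we have $\chi\le\varphi$, and the output makes an angle of at most $\varphi-\chi$ with $\mathbf u$. Its component along $\mathbf u$ is thus at least $\sqrt n\,y_1$, and its orthogonal component has norm at most $\sqrt n\,y_2$, where
$$y_1=\frac{D+ar}{\sqrt p},\qquad y_2=(1-a)\sqrt{\frac{rD}{p}}. \tag{6}$$
Without the rounding in $j$, the cone around $\mathbf u$ would have half-angle $\theta$ given by
$$\sin^2\theta=\varepsilon\sin^2\varphi,\qquad T:=\tan^2\theta=\frac{\varepsilon D}{\alpha D+a^2r}. \tag{7}$$

## IV. The False-Negative Exponent

We first compute the cost of leaving a single cone. For any $y_1,y_2\ge0$ and $T>0$, let
$$\ell(\mu)=\frac12\ln(1-\mu)+\frac{\mu}{2N}\left[\frac{Ty_1^2}{1+\mu T}-\frac{y_2^2}{1-\mu}\right],$$
$$K(s)=\frac{(s_1-y_1)^2+(s_2-y_2)^2}{2N}+J(s_3^2/N),\qquad s\in\mathbb R^2\times(0,\infty).$$

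**Lemma 1.** (a) Suppose $\mathbf y$ has components of norms $\sqrt n\,y_1$ along, and $\sqrt n\,y_2$ orthogonal to, the axis of a double cone with $\tan^2\theta=T$. Then $\mathbf y+\mathbf Z$ falls outside the cone with probability at most $e^{-n\ell(\mu)}$, for every $\mu\in[0,1)$.

(b) We have $\max_\mu\ell(\mu)=\inf\{K(s):s_2^2+s_3^2>Ts_1^2\}$.

*Proof.* Let $S_\parallel$ and $\mathbf S_\perp$ be the two components of $\mathbf y+\mathbf Z$. The probability in (a) is at most
$$\mathbb E\exp\left\{\frac{\mu}{2N}\left(\|\mathbf S_\perp\|^2-TS_\parallel^2\right)\right\}=\sqrt{\frac{1-\mu}{1+\mu T}}\;e^{-n\ell(\mu)}.$$

For (b), let $Q(s)=Ts_1^2-s_2^2-s_3^2$. The minimum of $K+\mu Q/(2N)$ equals $\ell(\mu)$ and is attained at
$$s(\mu)=\left(\frac{y_1}{1+\mu T},\ \frac{y_2}{1-\mu},\ \sqrt{\frac N{1-\mu}}\right).$$
Hence $K(s)\ge\ell(\mu)$ whenever $Q(s)\le0$. The function $Q(s(\mu))$ is continuous and tends to $-\infty$ as $\mu\to1$. So either $Q(s(0))\le0$, or $Q(s(\mu))=0$ for some $\mu$. In both cases we obtain a $\mu$ with $Q(s(\mu))\le0$ and $K(s(\mu))=\ell(\mu)$. A slight increase of $s_3$ makes the constraint strict. ∎

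**Theorem 1.** For every $a\in[\alpha,1]$ and all $\sigma_X^2,N>0$, the scheme $\mathcal S_a$ satisfies $E_{fn}(\sigma_X^2,N)\ge E_a(\sigma_X^2,N)$.

*Proof.* Take $y_1,y_2,T$ from (6) and (7). We have $T/(1+\mu T)=\varepsilon D/(bD+a^2r)$, $\varepsilon(1-\mu)=1-b$ and $y_1^2+y_2^2=D+r$. These give
$$\frac{Ty_1^2}{1+\mu T}-\frac{y_2^2}{1-\mu}=D\,\frac{(1-b)(D+r)-(1-a)^2r}{(1-\mu)(bD+a^2r)}. \tag{8}$$
The numerator of the last fraction, multiplied by $b$, equals $(1-b)(bD+a^2r)-r(a-b)^2$. Therefore
$$\ell(\mu)=L_a(\mu,r,N). \tag{9}$$

The actual cone has parameter $T_j=\tan^2\theta_j$, and $0\le T-T_j\le T(e^{2/n}-1)/\alpha$. Moreover $Ty_1^2\le\varepsilon D/\alpha^2$, and $T\mapsto T/(1+\mu T)$ is 1-Lipschitz. Replacing $T$ by $T_j$ thus changes $n\ell(\mu)$ by a quantity bounded uniformly in $n$, $r$ and $\mu$. Since $\ell$ increases with $y_1$ and decreases with $y_2$, Lemma 1(a) gives
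$$\Pr\{f_n(\mathbf x)+\mathbf Z\notin\Lambda_n\}\le Ce^{-ne_a(r,N)}$$
for every $\mathbf x$ with $1\le j\le n^2$, where $C$ does not depend on $n$ or $\mathbf x$. The remaining hosts have doubly exponentially small probability.

The density of $\|\mathbf X\|^2/n$ is $O(\sqrt n)\,r^{-1}e^{-nJ(r/\sigma_X^2)}$. Also $n(J+e_a)\ge(n-1)E_a+J$, and $r^{-1}e^{-J(r/\sigma_X^2)}$ is integrable on $(0,\infty)$. Integration over $r$ proves the theorem. ∎

The next lemma compares the two extreme members of the family with $E_{sp}$. Put $\xi=(1+\sqrt\varepsilon)^{-2}$.

**Lemma 2.** (a) For all $N$, we have $0\le E_{sp}(N)-e_1(\infty,N)\le-\frac12\ln\alpha$. As $N\to0$, this difference tends to $-\frac12\ln\alpha$, and $2NE_{sp}(N)\to\varepsilon D$.

(b) For $N<N_*$, we have $e_\alpha(\infty,N)/E_{sp}(N)\ge\xi$. This ratio tends to $\xi$ as $N\to0$.

*Proof.* Let $z=N_*/N$. The substitution $q=\mu/b$ gives
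$$2E_{sp}(N)=\max_{0\le q<1}\{\ln(1-q)-\ln(1-\varepsilon q)+\alpha zq\}. \tag{10}$$
By (8), $2e_1(\infty,N)$ is the same maximum without the middle term, and that term lies in $[0,-\ln\alpha]$. For $\alpha z\ge1$, the latter maximum is $2J(\alpha z)$, attained at $q=1-1/(\alpha z)$. Inserting this $q$ in (10) and letting $z\to\infty$ proves (a).

Concavity gives $\ln(1-\varepsilon q)\ge\varepsilon\ln(1-q)$, so (10) implies
$$E_{sp}(N)\le\alpha J(z)\qquad(z\ge1). \tag{11}$$
With $m=1-\mu$, equation (8) gives
$$2e_\alpha(\infty,N)=\max_{0<m\le1}\left\{\ln m+\frac z\alpha\left(1+\varepsilon-m-\frac\varepsilon m\right)\right\}.$$
For $z\ge1$ the maximizer solves $m-\varepsilon/m=\alpha/z$, so $m+\varepsilon/m=w:=\sqrt{\alpha^2/z^2+4\varepsilon}$. The maximum is zero at $z=1$, and its derivative in $z$ is
$$\frac{1+\varepsilon-w}{\alpha}=\frac{\alpha(1-z^{-2})}{1+\varepsilon+w}.$$
The last denominator is at most $(1+\sqrt\varepsilon)^2+\alpha/z\le(1+1/z)/\xi$. The derivative is therefore at least $\xi\alpha(1-1/z)$, and integration gives $e_\alpha(\infty,N)\ge\xi\alpha J(z)\ge\xi E_{sp}(N)$. As $z\to\infty$ the derivative tends to $\xi\alpha$, while $2E_{sp}/z\to\alpha$ by (a). This proves (b). ∎

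## V. The Uniformly Optimum Schemes

Say that a scheme is *tuned to $a$* if the relevant condition below holds for every $\sigma_X^2$.

- For $a=\alpha$: $P_{fn}\to0$ for every $N<N_*$. We also call such a scheme *maximally robust*.
- For $\alpha<a<1$: $E_{fn}(\sigma_X^2,N_a)\ge E_{sp}(N_a)$.
- For $a=1$: $E_{fn}(\sigma_X^2,N)/E_{sp}(N)\to1$ as $N\to0$.

These conditions concern performance only and impose no structure on the scheme.

**Theorem 2.** (a) Every scheme satisfies $E_{fn}(\sigma_X^2,N)\le E_{sp}(N)$.

(b) Let $a\in[\alpha,1]$. Every scheme tuned to $a$ satisfies
$$\limsup_{n\to\infty}-\tfrac1n\ln P_{fn}\le E_a(\sigma_X^2,N)\qquad\text{for all }\sigma_X^2,N>0.$$
If the tuning condition holds just for one host variance $r$, the bound holds with $J(r/\sigma_X^2)+e_a(r,N)$ in place of $E_a$.

(c) The scheme $\mathcal S_a$ is tuned to $a$, and its exponent equals $E_a$. It is therefore optimum among all schemes tuned to $a$, simultaneously for all $\sigma_X^2$ and $N$.

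### A. Standard Tools

We use two known results.

- *Talagrand's inequality* [15]: if $\nu_0=\mathcal N(\mathbf m,\omega I)$, then $W_2^2(\nu,\nu_0)\le2\omega\,\mathrm{KL}(\nu\|\nu_0)$ for every law $\nu$.
- *De Bruijn's identity and concavity* (see [18]): if $\mathbf S_t=\mathbf Y+\sqrt t\,\mathbf G$ with $\mathbb E\|\mathbf Y\|^2<\infty$, then $h(\mathbf S_t)$ is concave in $t>0$, and
$$\frac d{dt}h(\mathbf S_t)=\frac{\mathbb E\|\mathbb E[\mathbf G|\mathbf S_t]\|^2}{2t}\le\frac n{2t}. \tag{12}$$

Part (c) of the next lemma is a one-sided form of the continuity principle of [14].

**Lemma 3.** Fix a scheme.

(a) Let $\mathbf X\sim\mathcal N_r$ and $\mathbf S'=g_n(\mathbf X)+\sqrt t\,\mathbf G$, where $\Pr\{\|g_n(\mathbf X)-f_n(\mathbf X)\|^2>n(d+\eta)\}\to0$ for every $\eta>0$. Along any subsequence on which $\Pr\{\mathbf S'\notin\Lambda_n\}$ is bounded away from zero, the false-negative probability at $(\sigma_X^2,N)$ satisfies
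$$\limsup-\tfrac1n\ln P_{fn}\le J(r/\sigma_X^2)+J(t/N)+d/(2N).$$

(b) For any random vectors $\mathbf S'$ and fixed $v>0$, we have $\mathrm{KL}(\mathbf S'\|\mathcal N_v)\ge n\lambda\Pr\{\mathbf S'\in\Lambda_n\}-o(n)$.

(c) Let $\mathbf S'=\mathbf Y+\sqrt t\,\mathbf G$, with $t>0$ fixed and $\mathbb E\|\mathbf Y\|^2<\infty$. If $\mathbf A\approx\mathbf S'$ has a density, then $h(\mathbf A)\le h(\mathbf S')+o(n)$.

*Proof.* (a) The log-likelihood ratio of the law of $(\mathbf X,\mathbf S')$ to the true law of the host and received signal, evaluated at $(\mathbf X,\mathbf S')$, is
$$\frac n2\ln\frac{\sigma_X^2N}{rt}+\frac{\|\mathbf X\|^2}{2}\left(\frac1{\sigma_X^2}-\frac1r\right)-\frac{\|\mathbf G\|^2}2+\frac{\|g_n(\mathbf X)-f_n(\mathbf X)+\sqrt t\,\mathbf G\|^2}{2N}.$$
Call the asserted bound $k$. For each $\eta>0$, this expression is at most $n(k+\eta)$ with probability tending to one. Hence $P_{fn}\ge e^{-n(k+\eta)}(\Pr\{\mathbf S'\notin\Lambda_n\}-o(1))$.

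(b) Data processing gives $\mathrm{KL}(\mathbf S'\|\mathcal N_v)\ge-\Pr\{\mathbf S'\in\Lambda_n\}\ln\mathcal N_v(\Lambda_n)-\ln2$. Now use (1).

(c) Let $g$ be the density of $\mathbf S'$. The function $\ln g(\mathbf s)+\|\mathbf s\|^2/(2t)$ is a log-Laplace transform, hence convex. Also $\mathbb E\|\nabla\ln g(\mathbf S')\|^2\le n/t$. With $\delta^2=\mathbb E\|\mathbf A-\mathbf S'\|^2$, the tangent inequality and Cauchy–Schwarz give
$$h(\mathbf A)\le-\mathbb E\ln g(\mathbf A)\le h(\mathbf S')+\delta\sqrt{n/t}+\delta^2/(2t).\qquad∎$$

### B. The Structure of an Optimum Embedder

In this subsection $\mathbf X\sim\mathcal N_r$, and $\mathbf W$ is any function of $\mathbf X$ with $\|\mathbf W\|^2\le nP$, for a constant $P>0$. Put
$$M=\varepsilon P/\alpha,\qquad \mathbf S_t=\mathbf X+\mathbf W+\sqrt t\,\mathbf G,\qquad v_t=r+P+t,\qquad \Delta(t)=\mathrm{KL}(\mathbf S_t\|\mathcal N_{v_t}).$$
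Note that $\frac12\ln(1+P/M)=\lambda$.

Compare $(\mathbf X,\mathbf S_t)$ with the Gaussian pair $(\mathbf X,\mathbf X+\sqrt{P+t}\,\mathbf G)$. The chain rule for relative entropy, applied in both orders, gives
$$\Delta(t)+\Gamma(t)+\frac{nP-\mathbb E\|\mathbf W\|^2}{2(P+t)}=\frac n2\ln\left(1+\frac Pt\right). \tag{13}$$
Here $\Gamma(t)$ is the expected divergence of the law of $\mathbf X$ given $\mathbf S_t$ from $\mathcal N\big(\frac r{v_t}\mathbf S_t,\frac{r(P+t)}{v_t}I\big)$. All three terms on the left are non-negative.

Define an acute angle $\varphi$ and two functions $\mathbf A,\mathbf B$ of $\mathbf X$ by
$$\sin^2\varphi=\frac P{P+\alpha^2r},\qquad \mathbf A=\frac{\mathbf W+\alpha\mathbf X}{\sqrt{P+\alpha^2r}},\qquad \mathbf X=\sqrt r\,(\mathbf A\cos\varphi+\mathbf B\sin\varphi). \tag{14}$$

**Lemma 4.** Let $\Lambda_n$ satisfy (1). Suppose that $\Pr\{\mathbf S_t\in\Lambda_n\}\to1$ for each $t$ in a sequence increasing to $M$. Then, on an extended probability space, $(\mathbf A,\mathbf B)\approx(\mathbf A',\mathbf B')$, where $\mathbf B'\sim\mathcal N_1$ is independent of $\mathbf A'$.

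*Proof.* Within this proof, write $\mathbf Z=\sqrt M\,\mathbf G$, $\mathbf S=\mathbf S_M$, $v=v_M$, and
$$c=r/v,\qquad \omega=c(P+M)=cM/\varepsilon,\qquad \mathbf R=\mathbf X-c\mathbf S,\qquad \mathbf U=\mathbf W+\alpha\mathbf X.$$

*Step 1: $\mathbf R$ is close to a Gaussian vector independent of $\mathbf S$.* By Lemma 3(b), $\Delta(t)\ge n\lambda-o(n)$ for each $t$ in the sequence. We have
$$\Delta(t)=\frac n2\ln(2\pi v_t)+\frac{\mathbb E\|\mathbf X+\mathbf W\|^2+nt}{2v_t}-h(\mathbf S_t). \tag{15}$$
By (12), $\Delta/n$ is thus Lipschitz near $M$, uniformly in $n$. Hence $\Delta(M)\ge n\lambda-o(n)$, and (13) forces
$$\Delta(M)=n\lambda-o(n),\qquad \Gamma(M)=o(n),\qquad \mathbb E\|\mathbf W\|^2=nP-o(n).$$

Apply Talagrand's inequality conditionally on $\mathbf S$. It gives a vector $\mathbf G_1\sim\mathcal N_\omega$, independent of $\mathbf S$, with $\mathbf R\approx\mathbf G_1$. In particular, $\mathbb E[\mathbf R|\mathbf S]\approx0$.

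It also follows that $nr=c^2\mathbb E\|\mathbf S\|^2+n\omega+o(n)$. Since $c^2v+\omega=r$, we get $\mathbb E\|\mathbf S\|^2=nv+o(n)$. Consequently $\mathbb E\|\mathbf S_t\|^2=nv_t+o(n)$ for every $t$.

*Step 2: $\mathbf U$ is close to a function of $\mathbf S$.* Let $F(t)=\frac12\ln\frac{2\pi e\,v_t\,t}{P+t}$. By (13) and (15), $h(\mathbf S_t)\ge nF(t)-o(n)$ for every $t$, and $h(\mathbf S_M)=nF(M)+o(n)$. For $t>M$, concavity and (12) give
$$(t-M)\,\frac{\mathbb E\|\mathbb E[\mathbf Z|\mathbf S]\|^2}{2M^2}\ge n\big(F(t)-F(M)\big)-o(n).$$
Letting $n\to\infty$ and then $t\downarrow M$, we obtain
$$\liminf\tfrac1n\mathbb E\|\mathbb E[\mathbf Z|\mathbf S]\|^2\ge2M^2F'(M)=M(1-c\varepsilon). \tag{16}$$

Now consider $\mathbf Z'=\mathbf Z+\varepsilon\mathbf R$. Because $\mathbb E\langle\mathbf Z,\mathbf R\rangle=-ncM$,
$$\tfrac1n\mathbb E\|\mathbf Z'\|^2\to M-2\varepsilon cM+\varepsilon^2\omega=M(1-c\varepsilon).$$
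Step 1 gives $\mathbb E[\mathbf Z'|\mathbf S]\approx\mathbb E[\mathbf Z|\mathbf S]$. By (16) and the Pythagorean identity, $\mathbf Z'\approx\mathbb E[\mathbf Z'|\mathbf S]$. But $\mathbf Z'=(1-c\varepsilon)\mathbf S-\mathbf U$, so
$$\mathbf U\approx\hat{\mathbf U}:=\mathbb E[\mathbf U|\mathbf S].$$

*Step 3: an approximate fixed point.* Put
$$\kappa=\frac{\alpha r}{P+\alpha^2r},\qquad \tau=\frac{rP}{P+\alpha^2r},\qquad \rho=c\varepsilon<1,\qquad \mathbf V=\mathbf X-\kappa\mathbf U=\sqrt\tau\,\mathbf B.$$
From $P+\alpha r=\alpha v$ one finds $c(1+\varepsilon\kappa)=\kappa$ and $(1-\rho)\tau=\omega$. Also $c^2M=\rho\omega$ and $\mathbf S=(1+\varepsilon\kappa)\mathbf U+\varepsilon\mathbf V+\mathbf Z$. It follows that
$$c\mathbf S-\kappa\mathbf U=\rho\mathbf V+c\mathbf Z,\qquad c^2M+\omega=(1-\rho^2)\tau. \tag{17}$$

Let $\mathbf G_2\sim\mathcal N_\omega$ be independent of $(\mathbf X,\mathbf Z)$. By Steps 1 and 2,
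$$(\mathbf U,\mathbf V)\approx(\hat{\mathbf U},\,c\mathbf S-\kappa\hat{\mathbf U}+\mathbf G_1)\overset{\text{law}}=(\hat{\mathbf U},\,c\mathbf S-\kappa\hat{\mathbf U}+\mathbf G_2)\approx(\mathbf U,\,\rho\mathbf V+c\mathbf Z+\mathbf G_2).$$
The equality in law holds because $\hat{\mathbf U}$ is a function of $\mathbf S$, while each of $\mathbf G_1,\mathbf G_2$ is independent of $\mathbf S$.

Let $\nu$ be the law of $(\mathbf U,\mathbf V)$, and let $\Pi$ be the Markov kernel
$$(\mathbf u,\mathbf v)\mapsto\big(\mathbf u,\ \rho\mathbf v+\sqrt{(1-\rho^2)\tau}\,\mathbf G\big).$$
The vector $c\mathbf Z+\mathbf G_2$ is independent of $(\mathbf U,\mathbf V)$, and its variance is given by (17). We have therefore shown that $W_2(\nu,\nu\Pi)=o(\sqrt n)$.

*Step 4: contraction.* Let $\nu_\infty$ be the product of the law of $\mathbf U$ and $\mathcal N_\tau$. It is invariant under $\Pi$. Driving two copies of the chain by the same noise shows that $\Pi$ does not increase $W_2$. If the two copies also start with the same first coordinate, their distance shrinks by the factor $\rho$ at each step. Hence, for every $k$,
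$$W_2(\nu,\nu_\infty)\le W_2(\nu,\nu\Pi^k)+W_2(\nu\Pi^k,\nu_\infty)\le kW_2(\nu,\nu\Pi)+C\rho^k\sqrt n,$$
with $C$ independent of $k$ and $n$. Letting $n\to\infty$ and then $k\to\infty$ gives $W_2(\nu,\nu_\infty)=o(\sqrt n)$. Rescaling the two coordinates proves the lemma. ∎

This structure controls the received signal under other attacks. The argument resembles the one that determines the mutual information of a capacity-achieving code at other signal-to-noise ratios [19].

**Lemma 5.** Under the hypothesis of Lemma 4, the Gram matrix of $(\mathbf A,\mathbf B)$, divided by $n$, tends in probability to the identity. Moreover, for $s\in\mathbb R^2\times(0,\infty)$, the vector $\mathbf S'=s_1\mathbf A+s_2\mathbf B+s_3\mathbf G$ satisfies
$$\limsup\tfrac1n\mathrm{KL}(\mathbf S'\|\mathcal N_{|s|^2})\le\max\left\{0,\ \frac12\ln\frac{|s|^2\sin^2\varphi}{s_2^2+s_3^2}\right\}.$$

*Proof.* Lemma 4 gives $\|\mathbf B\|^2/n\to1$ and $\langle\mathbf A,\mathbf B\rangle/n\to0$ in $L^1$. Since $\|\mathbf X\|^2/n\to r$ in $L^1$, equation (14) gives $\|\mathbf A\|^2/n\to1$ in $L^1$.

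For $q\ge0$, let $\mathbf O_q=\sqrt q\,\mathbf A'+\mathbf B'$ and
$$\delta(q)=\mathrm{KL}(\mathbf O_q\|\mathcal N_{1+q})=\tfrac n2\ln\big(2\pi e(1+q)\big)-h(\mathbf O_q)+o(n).$$
For $q'<q$, scale by $\sqrt{q'/q}$ and add Gaussian noise of variance $1-q'/q$. This turns the channel $\mathbf A'\to\mathbf O_q$ into $\mathbf A'\to\mathbf O_{q'}$, and it turns $\mathcal N_{1+q}$ into $\mathcal N_{1+q'}$. By data processing, both $\delta(q)$ and $h(\mathbf O_q)=I(\mathbf A';\mathbf O_q)+h(\mathbf B')$ are non-decreasing in $q$.

At $q_0=\cot^2\varphi$ we have $\mathbf O_{q_0}\approx\mathbf X/(\sqrt r\sin\varphi)$, and the latter has law $\mathcal N_{1+q_0}$. Lemma 3(c) gives $\delta(q_0)=o(n)$. Using the monotonicity of $\delta$ below $q_0$ and that of $h$ above $q_0$, we get
$$\delta(q)\le\tfrac n2\max\{0,\ \ln[(1+q)\sin^2\varphi]\}+o(n).$$

Finally, $\mathbf S'\approx s_1\mathbf A'+s_2\mathbf B'+s_3\mathbf G$. Up to sign, this last vector has the law of $\sqrt{s_2^2+s_3^2}\,\mathbf O_q$, with $q=s_1^2/(s_2^2+s_3^2)$. By Lemma 3(c), its entropy is at most $h(\mathbf S')+o(n)$, and the two second moments differ by $o(n)$. Hence $\mathrm{KL}(\mathbf S'\|\mathcal N_{|s|^2})\le\delta(q)+o(n)$. ∎

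### C. Proof of Theorem 2

Given a scheme, $a\in[\alpha,1]$ and $r>0$, apply Subsection B with
$$\gamma=\alpha/a,\qquad \mathbf W=\gamma\,(f_n(\mathbf X)-\mathbf X),\qquad P=\gamma^2D,\qquad M=\gamma^2N_*.$$
Lemma 3(a) applies to $\mathbf S_t$ with $d=(1-\gamma)^2D$. When $\sigma_X^2=r$, its bound is
$$k(t,N)=\frac{(1-\gamma)^2D}{2N}+J(t/N).$$
For $\alpha<a<1$, put $\mu=(a-\alpha)/\varepsilon$. Then $M/N_a=1/(1-\mu)>1$, and substitution gives
$$k(M,N_a)=\frac12\ln(1-\mu)+\frac{\mu a}{2\alpha(1-\mu)}=E_{sp}(N_a). \tag{18}$$

*Part (a).* Take $r=\sigma_X^2$ and $t>M$. By (13) and Lemma 3(b), $\liminf\Pr\{\mathbf S_t\notin\Lambda_n\}>0$. Hence $E_{fn}\le k(t,N)$. If $N<N_*$, choose $a$ with $N_a=N$, let $t\downarrow M$, and use (18). If $N\ge N_*$, choose $a=\alpha$ and let $t\downarrow N$, which gives $E_{fn}=0$.

*Part (b).* Suppose the tuning condition holds at host variance $r$. We first verify the hypothesis of Lemma 4.

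- If $a=\alpha$, then $\gamma=1$ and $M=N_*$, so it follows directly from the tuning condition.
- If $\alpha<a<1$, take $N_a<t<M$. By (18), $k(t,N_a)<E_{sp}(N_a)\le E_{fn}(r,N_a)$. Lemma 3(a) then forces $\Pr\{\mathbf S_t\notin\Lambda_n\}\to0$.
- If $a=1$, take $t<M=\alpha\varepsilon D$. As $N\to0$, we have $2Nk(t,N)\to\varepsilon^2D+t<\varepsilon D$, whereas $2NE_{fn}(r,N)\to\varepsilon D$ by Lemma 2(a). So $k(t,N)<E_{fn}(r,N)$ for some $N$, and the same conclusion follows.

With the present $\mathbf W$ and $P$, definition (14) becomes
$$\sin^2\varphi=D/p,\qquad \mathbf A=\frac{f_n(\mathbf X)-(1-a)\mathbf X}{\sqrt p},\qquad p=D+a^2r.$$
Consequently $f_n(\mathbf X)=y_1\mathbf A+y_2\mathbf B$, with exactly the coefficients (6).

Now fix any $\sigma_X^2$ and $N$. Take $T$ from (7) and any $s$ with $s_3>0$ and $s_2^2+s_3^2>Ts_1^2$. This inequality is equivalent to $s_2^2+s_3^2>\varepsilon|s|^2\sin^2\varphi$, so the bound in Lemma 5 is strictly below $\lambda$. By Lemma 3(b), the vector $\mathbf S'=s_1\mathbf A+s_2\mathbf B+s_3\mathbf G$ satisfies $\liminf\Pr\{\mathbf S'\notin\Lambda_n\}>0$.

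By the first assertion of Lemma 5, Lemma 3(a) applies to $\mathbf S'$ with $t=s_3^2$ and $d=(s_1-y_1)^2+(s_2-y_2)^2$. It gives
$$\limsup-\tfrac1n\ln P_{fn}\le J(r/\sigma_X^2)+K(s).$$
By Lemma 1(b) and (9), the infimum of $K(s)$ over these $s$ is $e_a(r,N)$. This proves the statement for a single $r$. Minimizing over $r$ proves the statement for tuned schemes.

*Part (c).* By Theorem 1 and (4), the exponent of $\mathcal S_a$ is at least $e_a(\infty,N)$. The tuning condition follows from Lemma 2(b) if $a=\alpha$, from (5) if $\alpha<a<1$, and from Lemma 2(a) with part (a) if $a=1$. Part (b) now matches Theorem 1. ∎

### D. Discussion

Random keys do not affect the converse. Each conclusion above uses only countably many sequences of error probabilities. By Markov's inequality, for each $n$ there is a key value at which the $i$-th of them is at most $2^{i+1}$ times its average, for all $i\ge1$ at once. The proof applies to that key value.

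We next compare $\mathcal S_\alpha$ with the detector of [1], which is a single double cone with $T=\varepsilon/\alpha$. We do not use the closed-form exponent of [1] for $N>0$. Its derivation discards the noise components along the watermark and the host, and its limit $J(N_*/N)$ as $\sigma_X^2\to0$, for $N<N_*$, exceeds the bound (11). We instead bound the exponent of every embedder for that cone; compare the analysis in [5].

**Corollary 1.** Use the double cone of [1] with any embedder, even one that knows both variances. Its exponent is zero for $N\ge N_*-\varepsilon\sigma_X^2$, whereas $E_\alpha>0$ for all $N<N_*$. If $\sigma_X^2\ge D$, its exponent is strictly smaller than $E_\alpha(\sigma_X^2,N)$ for every $N<N_*$.

*Proof.* Let $\mathbf u$ be the unit axis and fix $r>0$. The hosts with $|\|\mathbf x\|^2/n-r|\le n^{-1/4}$ and $|\langle\mathbf x,\mathbf u\rangle|\le n^{1/4}$ have probability $e^{-nJ(r/\sigma_X^2)+o(n)}$. Among them, choose $\mathbf x_n$ minimizing the conditional miss probability to within a factor of two. Along a subsequence, the normalized component norms of $f_n(\mathbf x_n)$ converge to some $(y_1,y_2)$ with $y_1^2+(\sqrt r-y_2)^2\le D$.

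For $s_2^2+s_3^2>Ts_1^2$, move the mean of the received signal to the coordinates $\sqrt n\,(s_1,s_2)$ and change the noise variance to $s_3^2$. The signal then misses the cone with probability tending to one. The change of measure of Lemma 3(a), with the host fixed, bounds the conditional exponent by $K(s)$, and hence by $\max\ell$.

By Cauchy–Schwarz and $b/\varepsilon+1-\mu=1/\varepsilon$,
$$\frac{\varepsilon(\sqrt r-y_2)^2}b+\frac{y_2^2}{1-\mu}\ge\varepsilon r.$$
Since $T/(1+\mu T)=\varepsilon/b$, we obtain $E_{fn}\le J(r/\sigma_X^2)+e_{cone}(r)$, where
$$e_{cone}(r)=\max_\mu\left\{\frac12\ln(1-\mu)+\frac{\mu\varepsilon}{2N}\left(\frac Db-r\right)\right\}. \tag{19}$$
As $b\ge\alpha$, this vanishes when $N\ge N_*-\varepsilon r$. Taking $r=\sigma_X^2$ proves the first claim.

For the second, let $r\ge\sigma_X^2\ge D$ attain the minimum defining $E_\alpha$. It suffices to show $e_{cone}(r)<e_\alpha(r,N)$, which is clear if $e_{cone}(r)=0$. Otherwise the maximizer in (19) is positive, and stationarity gives $\alpha D/b^2>r$. Thus $b<\sqrt\alpha$, which implies
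$$\frac\mu b<\frac1{1+\sqrt\alpha}<1-\mu,\qquad\text{so}\qquad \zeta:=\frac{\varepsilon\mu^2}{(1-\mu)b^2}<1.$$
By (2), $L_\alpha(\mu,r,N)$ is at least the expression in (19) with $r$ replaced by $\zeta r$. It is therefore strictly larger than $e_{cone}(r)$. ∎

For example, take $D=2$, $\sigma_X^2=1$ and $\lambda=0.6$, as in the simulations of [1]. The cone has exponent zero for $N\ge0.561$, while $\mathcal S_\alpha$ has a positive exponent up to $N_*\approx0.862$, whatever the host variance. We do not claim that $\mathcal S_\alpha$ dominates the cone at every $N$ when $\sigma_X^2<D$.

## VI. The Price of Universality

By (5) and Theorems 1 and 2, $E_{sp}(N)$ is the best exponent available under (1) to a designer who knows both variances. Following [12], we measure universal schemes against this benchmark. The extrema below range over all schemes, with no tuning assumption.

**Theorem 3.** Let $D,\lambda>0$.

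(a) For any fixed $\sigma_X^2>0$, no scheme attains $E_{sp}(N)$ at two different values $N\in(0,N_*)$. In particular, no scheme is uniformly optimum among all schemes.

(b) The largest universally attainable fraction of the exponent is
$$\max_{\text{schemes}}\ \inf_{\sigma_X^2>0,\ 0<N<N_*}\frac{E_{fn}(\sigma_X^2,N)}{E_{sp}(N)}=\frac1{(1+e^{-\lambda})^2}.$$
It is attained by $\mathcal S_\alpha$. Every scheme with a positive infimum satisfies $E_{fn}\le E_\alpha$ everywhere.

(c) The smallest worst-case loss is
$$\min_{\text{schemes}}\ \sup_{\sigma_X^2>0,\ N>0}\big[E_{sp}(N)-E_{fn}(\sigma_X^2,N)\big]=-\frac12\ln(1-e^{-2\lambda}).$$
It is attained by $\mathcal S_1$. Every scheme with a finite supremum satisfies $E_{fn}\le E_1$ everywhere.

*Proof.* (a) Write the first value as $N_a$, with $\alpha<a<1$. Theorem 2(b) with $r=\sigma_X^2$ gives $E_{fn}(\sigma_X^2,N)\le e_a(\sigma_X^2,N)$. By (5), this is smaller than $E_{sp}(N)$ at every other $N\in(0,N_*)$.

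(b) If the infimum is positive, then $P_{fn}\to0$ for all $\sigma_X^2$ and all $N<N_*$. The scheme is thus tuned to $\alpha$, so $E_{fn}\le E_\alpha$, with equality for $\mathcal S_\alpha$. By (4) and Lemma 2(b), the infimum of $E_\alpha/E_{sp}$ is $\xi$.

(c) Since $E_{sp}(N)\to\infty$ as $N\to0$, a scheme with a finite supremum is tuned to $1$. So $E_{fn}\le E_1$, with equality for $\mathcal S_1$. By (4) and Lemma 2(a), the supremum of $E_{sp}-E_1$ is $-\frac12\ln\alpha$. ∎

In terms of the cone angle $\beta=\arcsin e^{-\lambda}$ of [1], the two constants are $(1+\sin\beta)^{-2}$ and $-\ln\cos\beta$. Neither depends on $D$. The first always exceeds $1/4$ and tends to one as $\lambda$ grows. For $\lambda=0.6$ they are about $0.417$ and $0.179$.

## VII. Conclusions

With unrestricted detectors and a false-positive guarantee for all variances, ignorance of the host variance costs nothing, but ignorance of the attack power does. We determined that cost exactly, both as a ratio and as a difference. The uniform optimality sought in [1] is impossible over all schemes, yet it holds within each tuned class, including the maximally robust schemes.

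Two questions remain open here. Our schemes use large unstructured codebooks, and we have not addressed efficient implementation. We also do not describe the exponent curves of compromise schemes that are optimum at no attack power.
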